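# Lower Bounds from Upper Bounds: Combining the Scores of Unsafe Query Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every query plan for a self-join-free conjunctive query over a tuple-independent database returns an upper bound on the query probability. The propagation score of Gatterbauer and Suciu keeps the smallest of these numbers. We ask what the discarded scores reveal, and show that they give *lower* bounds. For each plan, an explicit signed sum of logarithmic plan scores, all computed on the unchanged database, bounds the answer from below. The resulting intervals are nested along the dissociation order and shrink to a point whenever the plan is exact. If all tuple probabilities and weighted degrees are at most a sufficiently small $\varepsilon$, the lower bound has relative error $O(\varepsilon^2)$, against $O(\varepsilon)$ for the plan, whatever the size of the database. On dense data it can be trivial. For connected queries, with a sum as the last aggregate of each plan, we determine exactly which nonnegative weightings of the plans' corrections to the union bound give a lower bound: they are the fractional covers of a set system defined by the query. For the query $R(x),S(x,y),T(y)$, our bound, when positive, is the best that any function of the plan scores can give.

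## 1 Introduction

Computing the probability of a query over an uncertain database is #P-hard already for a join of three tables [4]. Gatterbauer and Suciu [9] showed how to approximate it inside an ordinary relational engine. A plan that treats its intermediate results as independent computes the exact probability of a *dissociation* of the query, in which some tuples are replaced by independent copies. That probability is an upper bound. Their algorithm evaluates the plans that are minimal in the dissociation order and returns the least score.

This number comes with no indication of its error. Dissociation also gives lower bounds if the probabilities of the copies are reduced [8, 14], but these are looser, and [9] ranks answers by upper bounds alone.

In this paper, we ask what the scores of all plans say *together*. The dissociation order describes every inequality between two scores. We find further inequalities among several scores, and these bound the true probability from below.

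**Example 1 (Three upper bounds make a lower bound).** Let $q \mathrel{:\!-} R(x),S(x,y),T(y)$, with $R=T=\{1,2\}$, $S=\{(1,1),(1,2),(2,2)\}$ and all probabilities $1/2$. Then $\mathbb P[q]=39/128\approx0.305$. The two minimal plans return $s_1=s_2=81/256\approx0.316$. The third plan joins all tables first and returns $s_3=169/512\approx0.330$. It is dominated, so it would never be evaluated. Yet on every database
$$\mathbb P[q]\ \ge\ 1-\frac{(1-s_1)(1-s_2)}{1-s_3},$$
which here is $271/896\approx0.302$. The symmetric dissociation lower bound of [8] is $0.240$. ∎

*Contributions and outline.* Throughout, queries are self-join-free and conjunctive, and tuple probabilities lie strictly between 0 and 1.

(1) We attach a lower bound to every plan and prove that the dissociation order governs the lower bounds as well as the upper bounds (Section 3.1). The proof rests on a correlation inequality for arbitrary monotone DNF formulas.

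(2) The lower bound is exact whenever its plan is. On sufficiently sparse databases its error is only an $O(\varepsilon)$ fraction of the plan's error (Section 3.2).

(3) For connected queries we give a second family of bounds, which can be computed from minimal plans and the expected number of witnesses. We characterize its valid members and obtain the optimal constant in a lower bound based on the propagation score (Section 4).

(4) For the query of Example 1, we find all homogeneous linear inequalities between the logarithmic scores and the true value, and show that a positive lower bound cannot be improved from the scores alone (Section 5).

The longer proofs are in the appendices.

## 2 Technical background

### 2.1 Queries, dissociations and plans

Fix a Boolean query $q$ with $m$ atoms and a tuple-independent database. Non-Boolean queries are treated one answer at a time. We write $\mathrm{Var}(a)$ for the variables of an atom $a$, and $\mathrm{at}(\delta)$ for the set of atoms that contain a variable from $\delta$. Two variables are *adjacent* if they share an atom. The query is *connected* if every atom has a variable and the variables are connected under adjacency.

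A *witness* is an assignment of the variables that maps every atom to a tuple of the database. We identify it with its set of $m$ tuples. For a set $u$ of tuples, $p(u)$ is the product of their probabilities.

A *dissociation* $\Delta$ gives each atom $a$ a set of query variables $\mathrm{Var}_\Delta(a)\supseteq\mathrm{Var}(a)$. Its *lineage* $F^\Delta$ is a DNF with one term for each witness $w$. The term consists of the Boolean variables $(a,\,w|_{\mathrm{Var}_\Delta(a)})$, one for each atom. These variables are independent and inherit the probabilities of the underlying tuples.

Dissociations are ordered by atomwise inclusion $\preceq$. The least one, $\bot$, has $\mathbb P[F^\bot]=\mathbb P[q]$. The greatest one, $\top$, gives every atom all variables. We call $\Delta$ *hierarchical* if the sets $\mathrm{at}_\Delta(x)=\{a:x\in\mathrm{Var}_\Delta(a)\}$ are *laminar*, meaning that any two are nested or disjoint.

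**Theorem 2 (Dissociations and plans [9]).** *If $\Delta\preceq\Delta'$, then $\mathbb P[F^\Delta]\le\mathbb P[F^{\Delta'}]$. Hierarchical dissociations correspond to the plans built from probabilistic joins and projections. The plan for $\Delta$, run on the original database, has score $\mathbb P[F^\Delta]$.*

We therefore call a hierarchical dissociation a *plan*. The *propagation score* $\rho(q)$ is the least score of a plan. It is convenient to use *log-scores*:
$$\lambda(x)=-\ln(1-x),\qquad \ell(F)=\lambda(\mathbb P[F]),\qquad \ell(\Delta)=\ell(F^\Delta).$$
Thus $\ell(\bot)\ge L$ means $\mathbb P[q]\ge1-e^{-L}$. The map $\lambda$ turns the independent-or $x\otimes y=1-(1-x)(1-y)$ into addition.

### 2.2 Boolean formulas

A DNF is a finite list of terms, each a set of unnegated independent variables. Terms may repeat. We use Harris's inequality [11]: two increasing events, or two decreasing events, are nonnegatively correlated.

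A *split* replaces a variable $v$ in some of its terms by a fresh copy $v'$ of the same probability $p$:
$$F=vG\vee vH\vee K,\qquad F'=vG\vee v'H\vee K. \tag{1}$$
Here $G,H,K$ contain neither $v$ nor $v'$. Conditioning on the other variables gives the identity used in [9],
$$\mathbb P[F']-\mathbb P[F]=p(1-p)\,\mathbb P[G\wedge H\wedge\neg K]. \tag{2}$$
A *dissociation of $F$* is the result of a sequence of splits. If $\Delta\preceq\Delta'$, then $F^{\Delta'}$ is a dissociation of $F^\Delta$, up to renaming.

## 3 Lower bounds from query plans

This section bounds the error of any plan by differences between the log-scores of other plans.

### 3.1 The two-sided dissociation order

**Definition 3 (Core plans and lower score).** Let $A$ be a nonempty set of atoms. The *core plan* $\Delta[A]$ gives each atom in $A$ the variables $\bigcup_{a\in A}\mathrm{Var}_\Delta(a)$, and gives every other atom all variables. The *lower score* of $\Delta$ is
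$$L(\Delta)=\ell(\Delta)-\sum_{A\ne\emptyset}\Big(\ell(\Delta[A])-\ell(\bot[A])\Big).$$

In $\Delta[A]$, each variable occurs either in all atoms or exactly in those outside $A$. So $\Delta[A]$ is a plan even when $\Delta$ is not. In particular, if $\Delta$ is a plan, then $L(\Delta)$ involves only plan scores.

**Theorem 4 (Two-sided dissociation order).** *For every database and all dissociations $\Delta\preceq\Delta'$,*
$$L(\Delta')\ \le\ L(\Delta)\ \le\ \ell(\bot)\ \le\ \ell(\Delta)\ \le\ \ell(\Delta').$$

Hence the best lower score of a plan is attained at one of the minimal plans enumerated in [9].

**Example 5 (Example 1 continued).** Let $\Delta_1$ dissociate $T$ on $x$, and let $\Delta_2$ dissociate $R$ on $y$. In $L(\Delta_1)$ all terms of the sum cancel except the one for $A=\{T\}$. There $\Delta_1[A]=\top$ and $\bot[A]=\Delta_2$. So $L(\Delta_1)=\ell(\Delta_1)+\ell(\Delta_2)-\ell(\top)$, which is the bound of Example 1. ∎

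Theorem 4 follows from a statement about arbitrary formulas. For a DNF $F$ and a set $u$ of variables, put
$$\alpha_F(u)=\bigotimes_{w\in F,\ w\supseteq u}p(w\setminus u),\qquad \sigma(F)=\sum_{u\neq\emptyset}\lambda\big(p(u)\,\alpha_F(u)\big).$$
The summand for $u$ is the log-score that the terms containing $u$ would have if they shared nothing else.

**Theorem 6 (Error of a dissociation).** *If $F$ has no empty term and $F'$ is a dissociation of $F$, then*
$$0\ \le\ \ell(F')-\ell(F)\ \le\ \sigma(F')-\sigma(F).$$

The proof, in Appendix A, starts from the observation that a split raises $\ell$ most when the terms $K$ in (1) are absent. We apply this recursively to the variables that $G$ and $H$ still share.

*Proof of Theorem 4.* Consider the subsets $u$ of terms of $F^\Delta$ that have one variable from each atom of $A$ and no others. They correspond to the values that witnesses give to $\bigcup_{a\in A}\mathrm{Var}_\Delta(a)$. The formula $F^{\Delta[A]}$ has one independent disjunct for each such value, of probability $p(u)\alpha_{F^\Delta}(u)$. Hence $\sigma(F^\Delta)=\sum_A\ell(\Delta[A])$, and
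$$L(\Delta)=\ell(F^\Delta)-\sigma(F^\Delta)+\sigma(F^\bot). \tag{3}$$
By Theorem 6, $L$ is nonincreasing along $\preceq$. Finally, $L(\bot)=\ell(\bot)$. ∎

### 3.2 Other observations

*(1) Conservation.* The lower score loses nothing on a hierarchical query, or on a database for which an unsafe plan happens to be correct.

**Proposition 7 (Exactness).** *On any database, $\ell(\Delta)=\ell(\bot)$ if and only if $L(\Delta)=\ell(\Delta)$.*

*Proof.* One direction is Theorem 4. For the other, consider a split on the way from $F^\bot$ to $F^\Delta$ with terms $g\in G$ and $h\in H$. Make exactly the variables of $g\cup h$ true. Every term of $K$ contains a variable from the atom of $v$, so $K$ is false. By (2), the split strictly increases the probability. If $\ell(\Delta)=\ell(\bot)$, there is no such split. Then $F^\Delta$ is $F^\bot$ up to renaming, and (3) applies. ∎

*(2) Approximation quality.* Call the database *$\varepsilon$-sparse* if every tuple has probability at most $\varepsilon$, and every nonempty set $u$ of tuples has weighted degree
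$$\sum_{\text{witnesses } w\supsetneq u}p(w\setminus u)\le\varepsilon.$$
This condition is local. It allows arbitrarily many witnesses and query probabilities arbitrarily close to 1.

**Theorem 8 (Sparse databases).** *If the database is $\varepsilon$-sparse with $\varepsilon\le3^{-m-3}$, then every dissociation satisfies*
$$\ell(\bot)-L(\Delta)\le3^{m+3}\varepsilon\,\big(\ell(\Delta)-\ell(\bot)\big),\qquad \ell(\Delta)-\ell(\bot)\le m2^{m+1}\varepsilon\,\ell(\bot).$$

So the width of the interval is the true error of the plan, up to a factor $1+O(\varepsilon)$. By concavity of $1-e^{-x}$, the lower bound on $\mathbb P[q]$ has relative error $O(\varepsilon^2)$.

The lower bounds of [8, 14] behave differently. They require the copies of a tuple of probability $p$ to have probabilities with $\bigotimes_i p_i\le p$. To first order, the copies then divide $p$ among themselves. If the plan really dissociates a tuple, their relative error stays bounded away from zero as all probabilities are scaled down.

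*(3) Schema knowledge.* Suppose some, but not all, relations are deterministic. Delete their tuples from the terms and let $A$ range over sets of probabilistic atoms. Theorem 4 and Proposition 7 hold with the same proofs. By (3), $L(\Delta)$ depends on $\Delta$ only through its lineage. It is therefore unchanged by dissociating a deterministic relation, or by dissociating an atom on a variable that the atom functionally determines.

*(4) Number of plans.* One lower score needs fewer than $2^{m+1}$ core plans. Each can be evaluated by two aggregations over the table of witnesses. That table may be large, and the next section gives bounds that can avoid it.

## 4 Lower bounds from minimal plans

In this section $q$ is connected. Let $E=\sum_w p(w)$ be the expected number of witnesses, which is the union bound on $\mathbb P[q]$. Each plan corrects part of the overcounting in $E$. We determine when several plans together correct all of it.

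### 4.1 Covering the blocks of a query

Group the witnesses by their values on the variables that occur in every atom under a plan $\Delta$. Let $\mu(\Delta)$ be the sum, over these groups, of the probability that some term of the group is true in $F^\Delta$. This is the output of the plan when its last independent-or is replaced by a sum. Clearly $\mathbb P[F^\Delta]\le\mu(\Delta)\le E$.

**Definition 9 (Blocks).** A *block* is a set $B=\mathrm{at}(\delta)$, other than the set of all atoms, where $\delta$ is a nonempty connected set of variables. A variable is *interior* to $B$ if it occurs only in atoms of $B$. A plan *covers* $B$ if $\mathrm{at}_\Delta(x)\subseteq B$ for every interior variable $x$.

**Theorem 10 (Fractional covers).** *Let $q$ be connected, and give each plan a weight $\omega_\Delta\ge0$. The inequality*
$$\ell(\bot)\ \ge\ E-\sum_\Delta\omega_\Delta\big(E-\mu(\Delta)\big) \tag{4}$$
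*holds on every database if and only if each block is covered by plans of total weight at least 1.*

Moving down the dissociation order preserves covering, so minimal plans suffice. Let $\kappa(q)$ be the least total weight of a fractional cover.

**Corollary 11 (A lower bound from the propagation score).** *For a connected non-hierarchical query and every database,*
$$\ell(\bot)\ \ge\ E-\kappa(q)\,\big(E-\rho(q)\big).$$
*No smaller constant can replace $\kappa(q)$.*

Thus $\rho(q)$ lies below the union bound by at least a $1/\kappa(q)$ fraction of $E-\ell(\bot)$. Both statements are proved in Appendix C.

### 4.2 Chain and star queries

**Lemma 12 (Laminar families).** *(a) If a plan $\Delta$ covers the block $B=\mathrm{at}(\delta)$, with $\delta$ connected, then $\mathrm{at}_\Delta(x)=B$ for some $x\in\delta$. (b) A family of blocks is covered by one plan if and only if it is laminar.*

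*Proof.* (a) Choose $x\in\delta$ with $\mathrm{at}_\Delta(x)$ maximal. Adjacent variables have intersecting atom sets. By laminarity and induction along paths in $\delta$, we get $\mathrm{at}_\Delta(y)\subseteq\mathrm{at}_\Delta(x)$ for all $y\in\delta$. So $B\subseteq\mathrm{at}_\Delta(x)$. The reverse inclusion holds because $x$ is interior.

(b) Necessity follows from (a). Given a laminar family, add the set of all atoms, and let $\mathrm{at}_\Delta(x)$ be the smallest member containing $\mathrm{at}(\{x\})$. This plan covers the family. ∎

**Example 13 (Chains).** Let $q\mathrel{:\!-}R_1(x_1),R_2(x_1,x_2),\dots,R_k(x_{k-1})$ with $k\ge3$. The blocks are the intervals of $2,\dots,k-1$ atoms. They correspond to the $(k+1)(k-2)/2$ diagonals of a convex $(k+1)$-gon, and laminar families correspond to noncrossing ones. A plan covers at most $k-2$ diagonals, so $\kappa\ge(k+1)/2$. For each corner, take the plan covering all diagonals at that corner, with weight $1/2$. This is a cover, so
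$$\kappa=(k+1)/2.$$
Bound (4) then uses $k+1$ of the exponentially many minimal plans, and takes time polynomial in both $k$ and the database. ∎

**Example 14 (Stars).** Let $q\mathrel{:\!-}R_1(x_1),\dots,R_k(x_k),U(x_1,\dots,x_k)$ with $k\ge2$. The blocks correspond to nonempty proper subsets of the variables. All contain $U$, so a laminar family is a chain and has at most one subset of each size. A uniformly random maximal chain contains a given $j$-set with probability $1/\binom kj$. Hence $\kappa=\binom{k}{\lfloor k/2\rfloor}$. ∎

## 5 The simplest hard query

Let $q\mathrel{:\!-}R(x),S(x,y),T(y)$, and write $\ell_0,\ell_1,\ell_2,\ell_3$ for the log-scores of $\bot,\Delta_1,\Delta_2,\top$. The last three are all the plans of $q$. We know that
$$\ell_0\ge0,\qquad \ell_0\le\ell_1,\qquad \ell_0\le\ell_2,\qquad \ell_0\ge\ell_1+\ell_2-\ell_3. \tag{5}$$

**Theorem 15 (What three scores determine).**

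*(a) Any three numbers with $\max(\ell_1,\ell_2)\le\ell_3<\ell_1+\ell_2$ are the log-scores of the plans on a database with $\ell_0=\ell_1+\ell_2-\ell_3$.*

*(b) Every homogeneous linear inequality in $\ell_0,\dots,\ell_3$ that holds on all databases follows from (5).*

*(c) On every database, $\ell_0\le\ell_1+\ell_2-\ell_3+e^{\ell_3}\sqrt{\ell_1\ell_2\ell_3}$.*

By (a), no function of the scores improves our bound when it is positive. Part (a) also shows that the two minimal plans alone give no positive lower bound, since $\ell_3$ can be arbitrarily close to $\ell_1+\ell_2$.

Part (c) needs no sparsity. As $\ell_3\to0$, the three scores determine $\ell_0$ to within $O(\ell_3^{3/2})$. By (a), their minimum can be wrong by almost $\ell_3/2$.

## 6 Related Work

*Dissociation.* The upper bounds, their order and their correspondence with plans are due to Gatterbauer and Suciu [8, 9]. They prove that the relative error of $\rho$ vanishes when the probabilities in a fixed database are scaled down. Theorem 8 gives a rate that is uniform in the database. Earlier lower bounds delete terms [7] or reduce the probabilities of copies [8]. Van den Heuvel et al. [14] optimize the reduced probabilities. Both [7] and [14] refine their bounds by Shannon expansion. We know of no earlier lower bound obtained by combining the upper bounds of different plans. Dalvi and Suciu [5] use signed combinations of safe queries for a different purpose, the exact evaluation of tractable unions.

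*Correlation inequalities.* The closest probabilistic result is the inequality of Janson, Łuczak and Ruciński [12]. It gives $\ell(\bot)\ge E-\sum p(w\cup w')$, summed over unordered pairs of distinct overlapping witnesses. It charges for every overlap, so it is not exact even for safe queries. Theorem 6 charges only for overlaps that the dissociation destroys. We do not claim that it is stronger on every instance. The first step of Appendix C adapts the conditioning argument of Boppana and Spencer [1]. The covering condition is modeled on Shearer's lemma [3], and blocks are a version of the tubes of Carr and Devadoss [2].

*Approximation schemes.* Randomized schemes reach any prescribed relative error for DNFs [13] and for two-terminal reliability [6]. Deterministic DNF counting is studied in [10]. Our bounds have no accuracy parameter, but they hold with certainty and use only a fixed set of plans.

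## 7 Conclusions and Outlook

The plans that the propagation score discards bound its error. They supply a lower bound for every plan, exact when the plan is exact and more accurate than the plan on sufficiently sparse data. On dense data the bounds can be negative, and we have not evaluated them experimentally. We leave open whether Theorem 10 remains true with log-scores in place of $E$ and $\mu$, and what the full set of linear inequalities is for larger queries.

## A Section 3.1: Proof of Theorem 6

For $0<c\le1$, put $Z_c(F)=1-c\,\mathbb P[F]$, and let $Z=Z_1$. For $c<1$, define
$$\Gamma_c(G,H)=\frac{Z_c(G\vee H)}{Z_c(G)Z_c(H)},\qquad \gamma(c,x,y)=\frac{1-c(x\otimes y)}{(1-cx)(1-cy)}=1+\frac{c(1-c)xy}{(1-cx)(1-cy)}.$$
The function $\gamma$ is nondecreasing in $x,y\in[0,1]$. Empty terms are allowed in the next two lemmas.

**Lemma 16 (Removing the other terms).** *For the split (1) and any $c$ with $Z_c(F')>0$,*
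$$Z_c(F)/Z_c(F')\le\Gamma_{cp}(G,H).$$

*Proof.* Let $F_0=vG\vee vH$ and $F_0'=vG\vee v'H$. The event $G\wedge H$ is increasing and $\neg K$ is decreasing. By (2) and Harris's inequality,
$$Z_c(F)-Z_c(F')\le Z(K)\,\big(Z_c(F_0)-Z_c(F_0')\big).$$
Harris's inequality also gives
$$Z_c(F')\ge1-c+c\,Z(K)Z(F_0')\ge Z(K)\,Z_c(F_0').$$
Together these imply $Z_c(F)/Z_c(F')\le Z_c(F_0)/Z_c(F_0')$.

The numerator on the right equals $Z_{cp}(G\vee H)$. Let $z$ be a fresh variable of probability $c$. The denominator is the probability that $zvG$ and $zv'H$ are both false. By Harris's inequality this is at least $Z_{cp}(G)Z_{cp}(H)$. ∎

**Lemma 17 (Correlation of two formulas).** *Let $0<c<1$, and let the finite set $X$ contain all variables common to $G$ and $H$. Then*
$$\Gamma_c(G,H)\le\prod_{u\subseteq X}\gamma\big(c\,p(u),\ \alpha_G(u),\ \alpha_H(u)\big).$$

*Proof.* We use induction on $|X|$, for all $c,G,H$ at once. If $X=\emptyset$, the formulas are independent, so $\Gamma_c(G,H)=\gamma(c,\mathbb P[G],\mathbb P[H])$. Harris's inequality gives $\mathbb P[G]\le\alpha_G(\emptyset)$, and likewise for $H$. The claim follows by monotonicity of $\gamma$.

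Otherwise pick $v\in X$. Let $H'$ be $H$ with $v$ renamed to a fresh copy. Let $G_v$ consist of the terms of $G$ that contain $v$, with $v$ deleted, and define $H_v$ in the same way. Passing from $G\vee H$ to $G\vee H'$ is a split, and $Z_c(H')=Z_c(H)$. So Lemma 16 gives
$$\Gamma_c(G,H)=\Gamma_c(G,H')\,\frac{Z_c(G\vee H)}{Z_c(G\vee H')}\le\Gamma_c(G,H')\ \Gamma_{c\,p(v)}(G_v,H_v).$$
Apply the induction hypothesis to both factors, with the set $X\setminus\{v\}$. For subsets $u$ of this set,
$$\alpha_{H'}(u)=\alpha_H(u),\qquad\alpha_{G_v}(u)=\alpha_G(u\cup\{v\}),\qquad\alpha_{H_v}(u)=\alpha_H(u\cup\{v\}).$$
The first factor therefore accounts for the subsets of $X$ that avoid $v$, and the second for those that contain it. ∎

*Proof of Theorem 6.* Both differences telescope, so it suffices to treat one split (1). The left inequality is (2).

A set that avoids $v$ and $v'$ contributes equally to $\sigma(F)$ and $\sigma(F')$. For every such set $u$, including the empty one,
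$$\alpha_F(u\cup\{v\})=\alpha_G(u)\otimes\alpha_H(u),\qquad \alpha_{F'}(u\cup\{v\})=\alpha_G(u),\qquad \alpha_{F'}(u\cup\{v'\})=\alpha_H(u).$$
No term contains both $v$ and $v'$. Hence
$$\sigma(F')-\sigma(F)=\sum_u\ln\gamma\big(p\cdot p(u),\ \alpha_G(u),\ \alpha_H(u)\big). \tag{6}$$
By Lemma 17 this is at least $\ln\Gamma_p(G,H)$. By Lemma 16 with $c=1$, that is at least $\ell(F')-\ell(F)$. ∎

## B Section 3.2: Proof of Theorem 8

Consider one split (1) on the way from $F^\bot$ to $F^\Delta$. Splits preserve sparsity. The terms of $F$ are distinct and have one variable from each atom. Put
$$M=\sum_{g\in G,\ h\in H}p(g\cup h).$$
We show that the increments of $\sigma$ and $\ell$ are both close to $pM$.

*The increment of $\sigma$.* In (6), use $\ln\gamma(c,x,y)\le cxy/(1-c)$ and bound each independent-or by a sum. Since
$$\sum_{u\subseteq g\cap h}p(u)\,p(g\setminus u)\,p(h\setminus u)=p(g\cup h)\prod_{z\in g\cap h}(1+p(z)),$$
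we obtain
$$\sigma(F')-\sigma(F)\le\frac{(1+\varepsilon)^m}{1-\varepsilon}\,pM. \tag{7}$$

*The increment of $\ell$.* For a pair $(g,h)$, let $U=g\cup h\cup\{v\}$. This set has at most two variables from each atom, so terms can intersect it in at most $3^m$ ways. By sparsity,
$$\sum_{w\in F:\ w\cap U\ne\emptyset,\ w\not\subseteq U}p(w\setminus U)\le3^m\varepsilon. \tag{8}$$

Call the pair *clean* if $U$ contains no third term of $F$. A third term must contain $v$, because $v$ is the only variable of its atom in $U$. Suppose it is $g'\cup\{v\}$ with $g'\in G$ and $g'\ne g$. At an atom where $g'$ differs from $g$, it agrees with $h$. Hence $g\not\subseteq g'\cup h$. Also $g'\subseteq g\cup h$, so
$$p(g\cup h)=p(g'\cup h)\,p\big(g\setminus(g'\cup h)\big).$$
For fixed $(g',h)$, sum over $g$ using (8) for that pair. The unclean pairs of this kind contribute at most $3^m\varepsilon M$ to $M$. The same holds when the third term comes from $H$. So clean pairs contribute at least $(1-2\cdot3^m\varepsilon)M$.

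For a clean pair, consider the event that $g$ and $h$ are the only true terms of $G$, $H$ and $K$. Condition on $g\cup h$ being true. The terms disjoint from $U$ belong to $K$, so all of them are false with probability at least $Z(K)$. By (8), the remaining unwanted terms are all false with probability at least $1-3^m\varepsilon$. By Harris's inequality, the event has probability at least $p(g\cup h)Z(K)(1-3^m\varepsilon)$.

These events are disjoint, and each implies $G\wedge H\wedge\neg K$. Using (2) and $Z(F)\le Z(K)$,
$$\ell(F')-\ell(F)\ge\frac{Z(F)-Z(F')}{Z(F)}\ge(1-\varepsilon)(1-3^{m+1}\varepsilon)\,pM. \tag{9}$$

*Conclusion.* Put $\eta=3^{m+2}\varepsilon\le1/3$. Since $m+2+3^{m+1}\le3^{m+2}$, inequalities (7) and (9) show that each increment of $\ell$ is at least $1-\eta$ times the increment of $\sigma$. Summing over the splits and using (3),
$$\ell(\bot)-L(\Delta)\le\frac{\eta}{1-\eta}\big(\ell(\Delta)-\ell(\bot)\big).$$
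This proves the first claim.

By Theorem 6 and (7), each increment of $\ell$ is at most $2pM$. An unordered pair of overlapping witnesses $w,w'$ contributes to $pM$ in at most $m$ splits, and each time it contributes at most $p(w\cup w')$. By sparsity, the sum of $p(w\cup w')$ over these pairs is at most $2^{m-1}\varepsilon\sum_wp(w)$. Therefore
$$\ell(\Delta)-\ell(\bot)\le m2^m\varepsilon\sum_wp(w)\le m2^m\varepsilon\,\ell(\top).$$
Taking $\Delta=\top$ gives $\ell(\top)\le2\ell(\bot)$, and the second claim follows. ∎

## C Section 4.1: Proofs of Theorem 10 and Corollary 11

*Sufficiency.* Order the variables and the domain, and order the witnesses lexicographically. A *neighbor* of $w$ is an earlier witness $w'$ such that the set $\delta$ of variables on which they differ is connected and $\mathrm{at}(\delta)$ is a block. We call that block the *type* of the neighbor, and $w'\setminus w$ its *petal*. The petal consists of the tuples of $w'$ at the atoms of the block. Let $Q_{w,B}$ be the probability that no petal of type $B$ is present.

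**Step 1.** We show that
$$\ell(\bot)\ge\sum_wp(w)\prod_BQ_{w,B}. \tag{10}$$
Suppose $w$ is present together with an earlier witness $w'$ that shares a tuple with it. Among the variables on which they differ, take the connected component $\delta$ of the first one. Let $w''$ agree with $w'$ on $\delta$ and with $w$ elsewhere.

The differing variables of any one atom lie in a single component. So each tuple of $w''$ belongs to $w$ or to $w'$, and $w''$ is a present witness. It is earlier than $w$. The atom of the shared tuple avoids $\delta$, so $w''$ is a neighbor of $w$.

Let $N_w$ be the event that no earlier witness is present. We have shown that $N_w$ holds if $w$ is present, no petal is present, and no earlier witness disjoint from $w$ is present. The last two conditions are decreasing and independent of the tuples of $w$, and the last has probability at least $\mathbb P[N_w]$. By Harris's inequality,
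$$\mathbb P[w\wedge N_w]\ge p(w)\,\mathbb P[N_w]\prod_BQ_{w,B}.$$
The chain rule gives $\ell(\bot)=\sum_w\lambda(\mathbb P[w\mid N_w])\ge\sum_w\mathbb P[w\mid N_w]$, and (10) follows.

**Step 2.** We show that every plan satisfies
$$\mu(\Delta)\le\sum_wp(w)\prod_{B\text{ covered by }\Delta}Q_{w,B}. \tag{11}$$
The left side is the sum over $w$ of the probability that $w$ is the first true term of its group in $F^\Delta$. A neighbor of covered type $B$ differs from $w$ only on variables $x$ with $\mathrm{at}_\Delta(x)\subseteq B$. So it is in the group of $w$, and it shares all of $w$'s dissociated tuples outside $B$ and none inside $B$. If $w$ is the first true term, every dissociated petal of covered type is therefore false.

The dissociated petals of type $B$ form a dissociation of the original ones. By (2), they are all false with probability at most $Q_{w,B}$. It remains to show that petals of different covered types use disjoint dissociated tuples, so that these probabilities multiply.

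This is clear for disjoint blocks. Otherwise, by Lemma 12(b), we may assume $B'\subsetneq B$. Take neighbors $w'$ of type $B$ and $w''$ of type $B'$. By Lemma 12(a), $w'$ differs from $w$ on a variable $x$ with $\mathrm{at}_\Delta(x)=B$. Since $B'$ is covered, $x$ is not interior to $B'$, so $w''$ agrees with $w$ on $x$. Thus $w'$ and $w''$ use different dissociated tuples at every atom of $B$. This proves (11).

**Step 3.** Fix $w$, and select each block $B$ independently with probability $1-Q_{w,B}$. If some block is selected, the plans covering a selected block have total weight at least 1. Taking expectations,
$$1-\prod_BQ_{w,B}\le\sum_\Delta\omega_\Delta\Big(1-\prod_{B\text{ covered by }\Delta}Q_{w,B}\Big).$$
Multiply by $p(w)$, sum over $w$, and apply (10) and (11). This gives (4).

*Necessity.* Fix a block $B$, with $j\ge1$ atoms outside it. For $i=1,\dots,n$, let $w_i$ assign $i$ to the interior variables of $B$ and 0 to all others. Let $D_B$ consist of the tuples of these assignments. The interior variables are connected, so there are no other witnesses.

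Give the $j$ shared tuples probability $t=n^{-2}$, and all other tuples probability $1/2$. With $s=2^{-|B|}$, we have $E=t^jns$. As $n\to\infty$, we have $E\to0$ and $\ell(\bot)\le\lambda(t^j)=o(E)$.

A plan that does not cover $B$ replaces some shared tuple by $n$ independent copies. Further splits only raise the probability, so for such a plan
$$\mu(\Delta)\ge\mathbb P[F^\Delta]\ge t^{j-1}\big(1-(1-ts)^n\big)=(1-o(1))E. \tag{12}$$
For the other plans, $E-\mu(\Delta)\le E$. Divide (4) by $E$ and let $n\to\infty$. The plans covering $B$ must have total weight at least 1. ∎

*Proof of Corollary 11.* The inequality follows from (4), because $\mu(\Delta)\ge\rho(q)$.

By linear programming duality, there are numbers $y_B\ge0$ with sum $\kappa=\kappa(q)$ such that the blocks covered by any one plan have total weight at most 1. Fix $\eta>0$. For each block take $\lfloor\eta y_B/E(D_B)\rfloor$ copies of $D_B$, with all copies on disjoint domains. Since $q$ is connected, $E$ and all log-scores add over the copies.

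As $n\to\infty$, we get $E\to\eta\kappa$ and $\ell(\bot)\to0$. By (12), every plan has $\ell(\Delta)\ge\eta(\kappa-1)-o(1)$. Hence $E-\rho(q)\le\eta+\eta^2\kappa^2+o(1)$. Any valid constant is thus at least $\kappa/(1+\eta\kappa^2)$. Let $\eta\to0$. ∎

## D Section 5: Proof of Theorem 15

The vector $(\ell_0,\ell_1,\ell_2,\ell_3)$ adds over databases with disjoint domains.

(a) A single witness gives $(z,z,z,z)$ for any $z>0$. A database whose witnesses all share one $R$-tuple gives $(\eta,\eta,\eta+a,\eta+a)$. Here $a>0$ can be prescribed and $\eta$ can be arbitrarily small. Indeed, give the shared tuple probability $r$ and take $n$ witnesses of probability $rs$ each. Then $\eta\le\lambda(r)$. The difference $a=n\lambda(rs)-\eta$ is continuous in $s$, tends to 0 with $s$, and is unbounded in $n$.

Symmetrically, one shared $T$-tuple gives $(\eta',\eta'+b,\eta',\eta'+b)$. Take the disjoint union of the three databases, with
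$$a=\ell_3-\ell_1,\qquad b=\ell_3-\ell_2,\qquad z=\ell_1+\ell_2-\ell_3-\eta-\eta'>0.$$
If $a$ or $b$ is zero, omit that database and set its $\eta$ or $\eta'$ to zero. The union has the required log-scores.

(b) A valid homogeneous inequality also holds for limits of positive multiples of attainable vectors. By the construction above, these include $(1,1,1,1)$, $(0,0,1,1)$ and $(0,1,0,1)$. Complete relations on a domain of size $n$, with all probabilities $1/2$, have $\ell_3=n^2\lambda(1/8)$ and $\ell_0,\ell_1,\ell_2\le n\ln2$. This gives $(0,0,0,1)$.

Every vector satisfying (5) is a nonnegative combination of these four. The coefficients are $\ell_0$, $\ell_2-\ell_0$, $\ell_1-\ell_0$ and $\ell_0+\ell_3-\ell_1-\ell_2$.

(c) For a tuple $v$ of $R$ or $T$, let $W_v$ be the DNF of the witnesses containing $v$. Put $\alpha_v=\alpha_{F^\bot}(\{v\})$. These witnesses share only $v$, so $\ell(W_v)=\lambda(p(v)\alpha_v)$. The sums of $\ell(W_v)$ over $R$ and over $T$ are $\ell_1$ and $\ell_2$.

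Assign each witness to whichever of its $R$-tuple and $T$-tuple has the larger $\alpha_v$, breaking ties arbitrarily. Let $W_v^+$ be the witnesses assigned to $v$. Harris's inequality gives $\ell_0\le\sum_v\ell(W_v^+)$. Each witness lies in $W_v\setminus W_v^+$ for exactly one $v$, so
$$\ell_0+\ell_3-\ell_1-\ell_2\le\sum_v\Big(\ell(W_v^+)+\sum_{w\in W_v\setminus W_v^+}\lambda(p(w))-\ell(W_v)\Big).$$

The expression in parentheses is the total increase of $\ell$ when the witnesses of $W_v\setminus W_v^+$ are split off $W_v$ one at a time. Splitting off $w$ adds $\ln\gamma(p(v),p(w)/p(v),y)$ for some $y\le\alpha_v$. This is at most
$$\frac{p(w)\,\alpha_v}{1-p(w)}\le e^{\ell_3}\,p(w)\sqrt{\alpha_{r(w)}\alpha_{t(w)}},$$
where $r(w)$ and $t(w)$ are the $R$-tuple and $T$-tuple of $w$.

Finally, $\sum_wp(w)\le\ell_3$. Each pair of an $R$-tuple and a $T$-tuple lies in at most one witness, so
$$\sum_wp(w)\,\alpha_{r(w)}\alpha_{t(w)}\le\Big(\sum_{r\in R}p(r)\alpha_r\Big)\Big(\sum_{t\in T}p(t)\alpha_t\Big)\le\ell_1\ell_2.$$
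The Cauchy–Schwarz inequality completes the proof. ∎
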